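# Rank increments of tracial moment matrices and exactness in trace-optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace-minimum of a noncommutative polynomial over symmetric matrices of all sizes is bounded below by a semidefinite relaxation. Burgdorf, Cafuta, Klep and Povh showed that the relaxation of order $d$ is exact if an optimizer is flat, that is, if $c=\operatorname{rank}M_d-\operatorname{rank}M_{d-1}$ is zero. Here this is extended to all $c\le d$: if the optimizer extends to a feasible point of order $d+\Phi(c)$, then the relaxation is exact and the minimum is attained. Without constraints, $\Phi(c)=64\lfloor (c+1)^2/4\rfloor^7$, which vanishes for $c=0$ and is independent of $d$ and of the number of variables. Finitely many matrix inequality constraints are allowed, and $\Phi$ then also depends on their number and degree.

If an optimizer of maximal rank has $c\le d$, one further semidefinite program therefore decides whether matrices attain the bound. However large the order of the extension, the threshold $d$ cannot be raised to $d+1$ with constraints ($d\ge2$), or to $2d$ without them ($d\ge4$).

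## 1. Introduction

A language that is closed under taking factors and has at most $d$ words of length $d$ has boundedly many words of each length. In this article we turn this fact into an optimality test for trace-optimization of polynomials in noncommuting (nc) variables.

### 1.1. Motivation

Burgdorf, Cafuta, Klep and Povh [BCKP11, Theorem 3.12] proved that their semidefinite relaxation of the trace-minimum is exact whenever the dual optimizer is flat. Their result rests on the tracial version [BK12] of the flat extension theorem of Curto and Fialkow [CF96]. It has been carried over to constrained problems [KP16] and to trace polynomials [KMV20], and its stability under perturbations is studied in [KPV18]. All of these tests are based on flatness, which is tied to finite-dimensional algebras.

**Example 1.1.** The trace-minimizers of $(X^2-1)^2+(Y^2-1)^2$ include all pairs of reflections of the plane, and hence infinitely many inequivalent irreducible pairs. Consequently no optimizer of maximal rank is flat, at any order. Yet $\operatorname{rank}M_2-\operatorname{rank}M_1\le2$ for every optimizer.

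Other rank conditions are known for commuting variables. Blekherman's bound on the total rank [Ble15] is used for optimization by Lasserre [Las25]. Ma, Wang and Zhi [MWZ12] give a termination test for positive-dimensional varieties. Curto, El Kouraimi, Idrissi and Zerouali [CEIZ26] treat bivariate moment matrices with rank increment one. These arguments rely on commutativity. For nc polynomials the size of the minimizers is unknown, and Example 3.9 shows that no degree bound valid for all rank increments exists.

### 1.2. The relaxation

Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $X_1,\dots,X_n$, with the involution $*$ that reverses words. We write $\operatorname{tr}$ for the trace and $\operatorname{Tr}$ for the normalized trace.

Fix a set $S=\{g_1,\dots,g_\nu\}$ of nonconstant symmetric nc polynomials of degree at most $\delta$, and put $g_0=1$. For $S=\varnothing$ we take $\nu=\delta=0$. Given a symmetric $f$ of degree at most $2d$, where $d\ge1$, let
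$$f_*=\inf\{\operatorname{Tr}f(A)\mid A\text{ a tuple of real symmetric matrices},\ g_i(A)\succeq0\text{ for all }i\}.$$

A linear map $L:\mathbb R\langle\underline X\rangle_{\le2D}\to\mathbb R$ is *feasible of order $D$* if
$$L(1)=1,\qquad L(p^*)=L(p),\qquad L(pp')=L(p'p),\qquad L(p^*g_ip)\ge0\quad(0\le i\le\nu)$$
whenever the products have degree at most $2D$. Its *moment matrices* are $M_j(L)=(L(u^*w))_{|u|,|w|\le j}$. The relaxation of order $d$ is
$$f^{(d)}=\inf\{L(f)\mid L\text{ feasible of order }d\}.\tag{$\mathrm{P}_d$}$$
Clearly $f^{(d)}\le f_*$. For $S=\varnothing$ this is the dual program of [BCKP11], and its value is the sum of hermitian squares bound $f_{\rm sos}$ [BCKP11, Theorem 3.3].

### 1.3. Contribution and reader's guide

For an integer $c\ge0$ put
$$\gamma=\Big\lfloor\frac{(c+1)^2}4\Big\rfloor,\qquad \Phi(c)=2\delta+8(\delta+2)^2(\nu+2)\,\gamma^7 .$$

Our main result, Theorem 3.1, concerns an optimizer of $(\mathrm P_d)$ whose last rank increment $c$ is at most $d$. If it has a feasible extension of order $d+\Phi(c)$, then $f^{(d)}=f_*$ and the minimum is attained. For $S=\varnothing$ and $c=0$ no extension is required, and we recover [BCKP11, Theorem 3.12]. For optimizers of maximal rank with $c\le d$ we obtain a necessary and sufficient test (Corollary 3.2). We have not optimized $\Phi$, and we do not claim that the optimizer has a representing measure.

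Section 2 collects the tools. Section 3.1 reduces the main result to an effective real Nullstellensatz, which is proved in Section 3.2. Section 3.3 examines the hypotheses.

Several ideas are borrowed. The combinatorial input is Bergman's gap theorem, in the form given by Balogh and Bollobás [BB05]. The passage from linear growth to matrices over a curve is modelled on Small and Warfield [SW84]. Traces are absorbed into polynomials by Razmyslov's method, and real points are recognized by the trace form, as in Procesi and Schacher [PS76]. The signature count in Lemma 2.4 is inspired by the arguments of [Ble12, BSV19].

## 2. Kernels of moment matrices, words and curves

Throughout this section $L$ is feasible of order $D$.

### 2.1. The truncated GNS construction

Let $\mathcal F=\mathbb C\langle\underline X\rangle$, with $*$ extended antilinearly, and let $\mathcal F_j$ consist of the polynomials of degree at most $j$. The complex linear extension of $L$ is still tracial and satisfies the same inequalities. Put $\langle p,p'\rangle=L(p'^*p)$. For $j\le D$ define
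$$K_j=\{p\in\mathcal F_j\mid\langle p,p\rangle=0\},\qquad H_j=\mathcal F_j/K_j,\qquad r_j=\dim H_j,\qquad h_j=r_j-r_{j-1}.$$
Then $r_j=\operatorname{rank}M_j(L)$ and $H_0\subseteq H_1\subseteq\dots\subseteq H_D$. The class of $p$ is denoted by $[p]$.

A *zero* of $K_j$ is a tuple $A$ of hermitian matrices such that $p(A)=0$ for all $p\in K_j$ and $g_i(A)\succeq0$ for all $i$.

**Lemma 2.1.** *If $j\le D-2$, then $X_iK_j+K_jX_i\subseteq K_{j+1}$.*

*Proof.* For $p\in K_j$ we have $\langle X_ip,X_ip\rangle=\langle X_i^2p,p\rangle=0$ by the Cauchy–Schwarz inequality. Since $L$ is tracial, the spaces $K_j$ are $*$-invariant, which gives the other side. ∎

The next lemma is the usual flat construction [BCKP11, KP16].

**Lemma 2.2.** *If $j\ge1$, $j+\delta\le D$ and $h_j=0$, then $K_j$ has a zero.*

*Proof.* On $H_{j-1}=H_j$ put $A_i[p]=[X_ip]$ and $A_i'[p]=[pX_i]$ for $p\in\mathcal F_{j-1}$. These operators are well defined and hermitian, because $\langle X_ip,p'\rangle=\langle p,X_ip'\rangle$ and $\langle pX_i,p'\rangle=\langle p,p'X_i\rangle$. The identity $\langle pX_l,X_ip'\rangle=\langle X_ip,p'X_l\rangle$ shows that $A_i$ commutes with $A_l'$.

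For $p\in K_j$ we have $p(A)[1]=[p]=0$. As $[1]$ is cyclic for $A'$, it follows that $p(A)=0$.

By Lemma 2.1, $A_i[p]=[X_ip]$ for all $p\in\mathcal F_{D-2}$. Hence $\langle g_i(A)[p],[p]\rangle=L(p^*g_ip)\ge0$ for $p\in\mathcal F_{j-1}$. ∎

### 2.2. Normal words

Order words by length and then lexicographically. A word of length at most $D$ is *normal* if it is not the leading word of an element of $K_D$. The normal words of length at most $j$ form a basis of $H_j$, so exactly $h_j$ of them have length $j$. By Lemma 2.1, the factors of a normal word of length at most $D-1$ are normal.

We use the following theorem of [BB05]. *If an infinite set of words is closed under taking factors and has $c\le d$ words of length $d$, then it has at most $\lfloor(c+1)^2/4\rfloor$ words of each length $j\ge d+c$.*

**Lemma 2.3.** *Suppose $d<D$ and $h_d=c\le d$. Then $h_j\le\gamma$ for $d+c\le j\le D-1$. Moreover, the image of $\mathcal F_j$ in $\mathcal F/(K_d)$ has dimension at most $\gamma j+O(1)$ as $j\to\infty$.*

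*Proof.* Let $\mathcal W$ consist of the words all of whose factors of length at most $d$ are normal. It has $c$ words of length $d$ and contains the normal words of length at most $D-1$. Its words of length at most $j$ span $\mathcal F_j$ modulo $(K_d)$. If $\mathcal W$ is infinite, the quoted theorem gives both claims.

If $\mathcal W$ is finite, it has no word of length $d+c$. Indeed, a factor of length $d$ would occur twice in such a word, and periodic continuation would give infinitely many words of $\mathcal W$. ∎

### 2.3. A signature count on real curves

Let $F$ be a function field in one variable over $\mathbb C$, with smooth projective curve $\Gamma$, and let $\sigma$ be an antilinear automorphism of $F$ with $\sigma^2=1$. It induces an antiholomorphic involution of $\Gamma$, whose fixed points are called *real*.

For a divisor $\Delta$, let $H^0(\Delta)$ be the space of functions with poles bounded by $\Delta$. A matrix $T\in M_q(F)$ is *hermitian* if $\sigma(T_{ab})=T_{ba}$. We write $T[\varphi]=\sum_{a,b}\sigma(\varphi_a)T_{ab}\varphi_b$.

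**Lemma 2.4.** *Let $\Delta=\sigma\Delta$ be the pole divisor of a nonconstant function, and let $N=\deg\Delta$. Let $T_0,\dots,T_\nu$ be hermitian $q\times q$ matrices with entries in $H^0(\Delta)$. Let $V\subseteq H^0(m\Delta)$ be a subspace with $\dim V\ge(m+1)N-\kappa$, and let $\ell:F\to\mathbb C$ be a linear map such that*
$$\ell(T_0[\varphi])>0,\qquad\ell(T_i[\varphi])\ge0\quad(1\le i\le\nu)$$
*for all nonzero $q$-tuples $\varphi$ of elements of $V$. If $mN>(\nu+3)q\kappa$, then there are a real point $z\notin\operatorname{supp}\Delta$ and $\rho\in\mathbb R$ with $\rho T_0(z)\succ0$ and $\rho T_i(z)\succeq0$ for all $i$.*

*Proof.* After averaging $\ell$ with $\overline{\ell\circ\sigma}$, we may assume $\ell\circ\sigma=\bar\ell$. Since $\dim H^0((m+1)\Delta)>\dim H^0(m\Delta)$, there is a nonzero $\zeta\in H^0((m+1)\Delta)$ with $\ell(\zeta H^0(m\Delta))=0$. The solutions form a $\sigma$-stable space, so we may take $\sigma\zeta=\zeta$. Then
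$$E=\operatorname{div}\zeta+(m+1)\Delta=\sum_z n_z\,z$$
is effective and $\sigma$-invariant, of degree $(m+1)N$.

Let $\Delta_z$ be the multiplicity of $z$ in $\Delta$. Put
$$J_z(j)=\{\varphi\mid\operatorname{ord}_z\varphi\ge-j\Delta_z\}\big/\{\varphi\mid\operatorname{ord}_z\varphi\ge n_z-j\Delta_z\},\qquad J(j)=\bigoplus_zJ_z(j).$$
Thus $\dim J_z(j)=n_z$. The kernel of $H^0((2m+1)\Delta)\to J(2m+1)$ is $\zeta H^0(m\Delta)$. Hence, on this space, $\ell$ is the pull-back of a functional $\tilde\ell$ on $J(2m+1)$, which we may again average.

We obtain hermitian forms $b_i(\varphi)=\tilde\ell(T_i[\varphi])$ on $J(m)^{\oplus q}$. They split into orthogonal sums over the $\sigma$-orbits in $\operatorname{supp}E$. The space $V^{\oplus q}$ embeds in $J(m)^{\oplus q}$ with codimension at most $q\kappa$, and on it $b_0>0$ and $b_i\ge0$. Therefore

- **(a)** a subspace on which $b_0\le0$ has dimension at most $q\kappa$;
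- **(b)** a subspace on which $b_i$ is negative definite has dimension at most $q\kappa$.

Call $z$ *simple* if it is real, $n_z=1$ and $\Delta_z=0$. At a simple point, $b_i$ has the matrix $\rho_zT_i(z)$, where $\rho_z\in\mathbb R$ does not depend on $i$. In each of the following cases, the summand belonging to the orbit of $z$ contains a subspace on which $b_0\le0$.

- If $z$ is not real, $J_z(m)^{\oplus q}$ is isotropic, of dimension $qn_z$.
- If $z$ is real and $n_z\ge2$, the tuples of order at least $\lceil n_z/2\rceil-m\Delta_z$ form an isotropic subspace of dimension $q\lfloor n_z/2\rfloor$.
- If $z$ is simple and $\rho_zT_0(z)$ is not positive definite, there is such a subspace of dimension one.

Each of these dimensions is at least a third of the degree of $E$ on the orbit. By (a), these orbits have total degree at most $3q\kappa$. At most $N$ of the remaining points lie in $\operatorname{supp}\Delta$. So at least $mN-3q\kappa>\nu q\kappa$ simple points satisfy $\rho_zT_0(z)\succ0$. By (b), each condition $\rho_zT_i(z)\succeq0$ excludes at most $q\kappa$ of them. ∎

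## 3. Exactness without flatness

### 3.1. The criterion

**Theorem 3.1.** *Let $L_*$ be an optimizer of $(\mathrm P_d)$ with*
$$c=\operatorname{rank}M_d(L_*)-\operatorname{rank}M_{d-1}(L_*)\le d .$$
*Suppose $L_*$ extends to a feasible $L$ of order $D=d+\Phi(c)$. Then $f^{(d)}=f_*$, and $f_*$ is attained.*

*If in addition $\operatorname{rank}M_j(L)>\operatorname{rank}M_{j-1}(L)$ for all $d\le j\le D$, then there is a minimizer of size at most $2\gamma$. For $S=\varnothing$ there are then uncountably many such minimizers, pairwise orthogonally inequivalent.*

In particular, if $f^{(D)}=f^{(d)}$, the theorem applies to every optimizer of $(\mathrm P_D)$ whose increment at degree $d$ is $c\le d$. This gives a stopping rule for the hierarchy.

**Corollary 3.2.** *Let $L_*$ be an optimizer of $(\mathrm P_d)$ for which $\operatorname{rank}M_d(L_*)$ is maximal, and suppose its increment $c$ is at most $d$. The following are equivalent:*

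1. *$f_*=f^{(d)}$, and $f_*$ is attained;*
2. *some feasible $L$ of order $d+\Phi(c)$ satisfies $L(f)=f^{(d)}$.*

*Proof.* Under (1), take $L(p)=\operatorname{Tr}p(A)$ for a minimizer $A$. Under (2), the restriction of $L$ is an optimizer of $(\mathrm P_d)$, and so is its average with $L_*$. Maximality gives $\ker M_d(L_*)\subseteq\ker M_d(L)$. Thus $L$ has at most $c$ normal words of length $d$. Since $\Phi$ is increasing, Theorem 3.1 applies. ∎

Theorem 3.1 is a consequence of the following Nullstellensatz, which does not involve $f$.

**Theorem 3.3.** *Let $L$ be feasible of order $D=d+\Phi(c)$, where $h_d=c\le d$. Then $K_{d+\delta}$ has a zero. If $h_j\ge1$ for $d\le j\le D-\delta$, it has an irreducible zero of size at most $\gamma$. If moreover $S=\varnothing$, it has uncountably many inequivalent ones.*

*Proof of Theorem 3.1.* Take a zero of $K_{d+\delta}$ and regard it as a tuple $A$ of real symmetric matrices of twice the size. Put $L_A(p)=\operatorname{Tr}p(A)$.

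Suppose that $p$ is real, $2\deg p+\deg g_i\le2d$ and $L(p^*g_ip)=0$. The form $L(p'^*g_ip)$ is positive semidefinite on $\mathcal F_{d+\delta}$, since $D\ge d+2\delta$. The Cauchy–Schwarz inequality with $p'=g_ip$ gives $g_ip\in K_{d+\delta}$. Hence $L_A(p^*g_ip)=0$.

So each of the semidefinite forms of order $d$ attached to $L_A$ vanishes on the kernel of the corresponding form of $L_*$. For small $\varepsilon>0$, the functional $(L_*-\varepsilon L_A)/(1-\varepsilon)$ is therefore feasible of order $d$. Optimality of $L_*$ yields
$$L_A(f)\le L_*(f)=f^{(d)}\le f_*\le L_A(f).$$

Thus every zero gives a minimizer. The remaining claims follow, since the real form of an irreducible hermitian tuple determines it up to equivalence and complex conjugation. ∎

### 3.2. Construction of a zero

This subsection proves Theorem 3.3.

Suppose first that $h_j=0$ for some $d\le j\le D-\delta$, and put $j'=\max(j,d+\delta)$. If $j'>j$, then $\delta\ge1$ and $j'\le D-1$, so $h_{j'}=0$ because factors of normal words are normal. In either case Lemma 2.2 gives a zero of $K_{j'}\supseteq K_{d+\delta}$.

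From now on, let $h_j\ge1$ for $d\le j\le D-\delta$. Then $1\le c\le\gamma$. Put
$$\alpha=\delta+2,\qquad\beta=\nu+2,\qquad k=D-\delta-4\gamma^2,$$
so that
$$k\ge d+\delta+7\alpha^2\beta\gamma^7.\tag{1}$$
By Lemma 2.3, $h_j\le\gamma$ for $d+c\le j\le D-1$. We shall construct zeros of $K_k$.

#### 3.2.1. A representation with a parameter

Let $\Omega$ be an algebraic closure of $\mathbb C(\lambda)$.

**Proposition 3.4.** *There are $s\ge1$ and $Z\in M_s(\Omega)^n$ such that $p(Z)=0$ for all $p\in K_k$, the words in $Z$ span $M_s(\Omega)$, and the $\mathbb C$-algebra $B$ generated by $Z$ is infinite-dimensional.*

*Proof.* Put $j_0=D-\delta-1-\gamma$. A normal word of length $j_0+\gamma$ exists, and two of its $\gamma+1$ factors of length $j_0$ coincide. So it has a factor of length $j_0+l$ with period $l$, where $1\le l\le\gamma$. Let $v$ be the prefix of length $l$ of this factor. Then $v^i$ is normal whenever $il\le j_0$.

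For $j_0-2\gamma^2\le j\le j_0$ let
$$\mathcal N_j=\big(H_j\otimes\mathbb C(\lambda)\big)\big/\{pv-\lambda p\mid p\in H_{j-l}\otimes\mathbb C(\lambda)\}.$$
The map $p\mapsto pv-\lambda p$ is injective, as one sees by clearing denominators and taking the top coefficient in $\lambda$. Hence $\dim\mathcal N_j=r_j-r_{j-l}\le\gamma^2$. Inclusion and left multiplication by $X_i$ induce maps $\iota,\mu_i:\mathcal N_j\to\mathcal N_{j+1}$ with $\iota\mu_i=\mu_i\iota$.

We claim that $[1]\ne0$ in $\mathcal N_{j_0}$. Otherwise $[1]=pv-\lambda p$ for some $p$. Expand $p=\sum_ip_i\lambda^{-i-1}$ at infinity, with $p_i\in H_{j_0-l}$. Comparing coefficients gives $p_0=-[1]$ and $p_{i+1}=p_iv$. So $[v^i]\in H_{j_0-l}$ whenever $il\le j_0$. For the largest such $i$ this contradicts normality.

For $a\le b$ let $V_{a,b}$ be the image of $\mathcal N_a$ in $\mathcal N_b$. Its dimension lies in $\{1,\dots,\gamma^2\}$ and does not increase when the interval $[a,b]$ is enlarged. Consider the $\gamma^2+1$ nested intervals with centre $j_0-\gamma^2$ and radii $0,\dots,\gamma^2$. Two consecutive ones give the same dimension. So there are $a,b$ with $j_0-2\gamma^2\le a<b<j_0$ and
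$$\dim V_{a+1,b}=\dim V_{a,b+1}.$$
The dimensions of $V_{a,b}$ and $V_{a+1,b+1}$ lie between these two. Hence $\iota:V_{a,b}\to V_{a+1,b+1}$ is an isomorphism.

Define $Y_i=\iota^{-1}\mu_i$ on $V_{a,b}$. Then $p(Y)[1]=[p]$ for $p\in\mathcal F_a$. In particular $[1]$ is cyclic, so $V_{a,b}$ is spanned by the $[w]$ with $|w|\le\gamma^2-1$. Since $k+\gamma^2-1\le a$, Lemma 2.1 gives $p(Y)[w]=[pw]=0$ for such $w$ and all $p\in K_k$. Thus $p(Y)=0$. Also $v(Y)[1]=\lambda[1]$.

Extend scalars to $\Omega$, and let $Z$ be a composition factor on which $v$ has the eigenvalue $\lambda$. Burnside's theorem gives the spanning property. As $v(Z)$ is not algebraic over $\mathbb C$, the algebra $B$ is infinite-dimensional. ∎

#### 3.2.2. The curve of traces

Put $q=s^2$ and $e=\alpha q$. Choose words $u_1=1,u_2,\dots,u_q$ of length at most $q-1$ whose values at $Z$ form a basis of $M_s(\Omega)$. Let
$$U=\operatorname{span}_{\mathbb C}\{\operatorname{tr}w(Z)\mid |w|\le e\},\qquad F=\mathbb C(U),\qquad Q=\bigoplus_aF\,u_a(Z).$$
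Write $U^j$ for the span of the $j$-fold products of elements of $U$, and $B_j$ for the image of $\mathcal F_j$ in $B$. Note that $1\in U$.

The matrix $(\operatorname{tr}(u_au_b)(Z))$ is invertible. Its entries, and the traces $\operatorname{tr}(u_aX_iu_b)(Z)$, lie in $U$. So $Z_iQ\subseteq Q$, and $Q$ is an $F$-algebra containing $B$, with $Q\otimes_F\Omega=M_s(\Omega)$.

Since $B$ is infinite-dimensional, $F\ne\mathbb C$. Thus $F$ is the function field of a smooth projective curve $\Gamma$. By Tsen's theorem, $Q\cong M_s(F)$.

A *trace polynomial of weight at most $j$* is a complex linear combination $\Psi$ of formal products $\operatorname{tr}(w_1)\cdots\operatorname{tr}(w_i)$ with $\sum|w_l|\le j$. Let $\Psi^*$ be obtained by reversing the words and conjugating the coefficients.

**Lemma 3.5.** *To each $\Psi$ of weight at most $j$ one can assign $p_\Psi\in\mathcal F_{2q(q-1)+j}$ such that*
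$$p_\Psi(Z)=\omega\,\Psi(Z),\qquad p_\Psi^*(Z)=\tilde\omega\,\Psi^*(Z).$$
*Here $\omega=p_1(Z)$ and $\tilde\omega=p_1^*(Z)$ are scalars in $F$, and $\omega\ne0$.*

*Proof.* We use Formanek's theorem [For87]. There is a multilinear polynomial $R(x_1,\dots,x_q;y_1,\dots,y_q)$ with integer coefficients, alternating in the $x$'s and in the $y$'s, whose values on $s\times s$ matrices in characteristic zero are scalar and not all zero.

Put $p_1=R(u_1,\dots,u_q;u_1,\dots,u_q)$. Then $p_1(Z)\ne0$, because the $u_a(Z)$ form a basis. Left multiplication by $w$ on $M_s(\Omega)$ has trace $s\operatorname{tr}w$. Since $R$ is alternating, this gives the identity
$$s\operatorname{tr}(w)\,R(x_1,\dots,x_q;y)=\sum_aR(x_1,\dots,wx_a,\dots,x_q;y)$$
on $M_s(\Omega)$.

Let $\Psi$ be a single product of traces. Iterating the identity gives $p_\Psi$, with rational coefficients and the stated degree, such that $p_\Psi(Y)=\Psi(Y)p_1(Y)$ for all $Y\in M_s(\Omega)^n$. Evaluating at $Y=(Z_1^t,\dots,Z_n^t)$ and transposing gives the formula for $p_\Psi^*$. Now extend linearly. ∎

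In particular,
$$\omega U^j\subseteq B_{2q^2+ej}.\tag{2}$$

Let $\Delta$ be the smallest divisor with $U\subseteq H^0(\Delta)$. Put $N=\deg\Delta$ and $\kappa=N(N-1)/2$. A generic $x\in U$ has pole divisor $\Delta$, so $[F:\mathbb C(x)]=N$. For generic $y\in U$ we then have $F=\mathbb C(x,y)$.

Let $\Pi_j\subseteq U^j$ be spanned by the monomials in $x,y$ of degree at most $j$. Those of degree less than $N$ in $y$ are linearly independent, whence
$$\dim U^j\ge\dim\Pi_j\ge(j+1)N-\kappa.\tag{3}$$

**Lemma 3.6.** *We have $s\le\gamma$ and $N\le\alpha\gamma$.*

*Proof.* Lemma 2.3 gives $\dim B_j\le\gamma j+O(1)$. By (2), the direct sum $\bigoplus_a\omega U^ju_a(Z)$ lies in $B_{ej+O(1)}$. So (3) gives $qN\le\gamma e$, that is, $N\le\alpha\gamma$.

Write $Q$ as a direct sum of $s$ nonzero left ideals. By (2), every element of $Q$ has a nonzero $F$-multiple in $B$. So the $i$th ideal contains a nonzero $b_i\in B$. Again by (2), $Bb_i$ is infinite-dimensional. The chain $B_jb_i$ therefore increases strictly with $j$. Thus $\dim B_{j+O(1)}\ge s(j+1)$, and $s\le\gamma$. ∎

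#### 3.2.3. Transfer of positivity

The functional $L$ need not factor through $B$. We localize it by an element that is central modulo the kernel. Put
$$m=\beta qN,\qquad t=2q^2+em,\qquad\tau=4\alpha\beta q^2N.$$
Then $2t+\delta\le\tau\le4\alpha^2\beta\gamma^5$. By (1), $k-\tau\ge d+c$.

**Proposition 3.7.** *There is a linear map $\ell_0:F\to\mathbb C$ such that, for all $p\in\mathcal F_t$ and $0\le i\le\nu$,*
$$\ell_0\big(\operatorname{tr}(p^*g_ip)(Z)\big)\ge0.$$
*For $i=0$ the inequality is strict if $p(Z)\ne0$.*

*Proof.* Let $W$ be the image in $H_k$ of $\{p\in\mathcal F_k\mid\operatorname{tr}p(Z)=0\}$. Since $K_k$ vanishes at $Z$, the codimension of $W$ is $\dim\operatorname{tr}(B_k)$.

Put $m'=5\alpha\beta\gamma q^2$. Then $2q^2+em'\le6\alpha^2\beta\gamma^7\le k$. By (2), (3) and Lemma 3.6,
$$\dim\operatorname{tr}(B_k)\ge\dim U^{m'}>(m'-N)N\ge\gamma\tau\ge r_k-r_{k-\tau}.$$
So $\dim W<r_{k-\tau}$, and there is $\xi\in\mathcal F_{k-\tau}$ with $0\ne[\xi]\perp W$. In particular $\xi(Z)\ne0$, since otherwise $[\xi]\in W$.

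For $p\in\mathcal F_{k-1}$, the tracial property gives
$$\langle X_i\xi-\xi X_i,\,p\rangle=\langle\xi,\,X_ip-pX_i\rangle=0,$$
because commutators lie in $W$. Hence $X_i\xi-\xi X_i\in K_k$, and $\xi(Z)$ is a nonzero scalar.

If $p\in\mathcal F_\tau$ and $\operatorname{tr}p(Z)=0$, it follows that $[p\xi]\in W$, so $L(\xi^*p\xi)=0$. Thus there is a linear map $\ell_0$ with
$$\ell_0(\operatorname{tr}p(Z))=L(\xi^*p\xi)\qquad(p\in\mathcal F_\tau).$$
For $p\in\mathcal F_t$, the quantity in the statement equals $L((p\xi)^*g_i(p\xi))\ge0$. If $p(Z)\ne0$, then $(p\xi)(Z)\ne0$. So $p\xi\notin K_k$, which gives strictness. ∎

#### 3.2.4. The real structure

We show that $F$ has an antilinear involution $\sigma$ with $\sigma(\Psi(Z))=\Psi^*(Z)$ for every polynomial $\Psi$ in the $\operatorname{tr}(w)$, $|w|\le e$.

By Proposition 3.7, a polynomial $p\in\mathcal F_t$ vanishes at $Z$ if and only if $p^*$ does. Lemma 3.5 then shows that $\tilde\omega\ne0$. It also shows that $\Psi(Z)=0$ if and only if $\Psi^*(Z)=0$, for $\Psi$ of weight at most $em$. So the formula defines an antilinear involution $\sigma_0$ of $U^m$. It preserves each $U^j$, and it is multiplicative on $U^i\times U^j$ for $i+j\le m$.

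The map $(1:x:y)$ sends $\Gamma$ birationally onto a plane curve of degree $N\le m$. Let $G(x,y)=0$ be its irreducible equation. Then $\bar G(\sigma_0x,\sigma_0y)=0$, and $\sigma_0x$ is nonconstant. Hence there is an antilinear field embedding $\sigma:F\to F$ with $\sigma x=\sigma_0x$ and $\sigma y=\sigma_0y$. It agrees with $\sigma_0$ on $\Pi_N$.

Let $0\ne\varphi\in U$. The spaces $\varphi\Pi_{N-1}$ and $\Pi_N$ lie in $H^0(N\Delta)$, whose dimension is at most $N^2+1$. By (3), their dimensions add up to at least $N^2+2N$. So $a\varphi=b$ for some nonzero $a\in\Pi_{N-1}$ and $b\in\Pi_N$. Applying both maps to this equation gives $\sigma\varphi=\sigma_0\varphi$.

Thus $\sigma$ agrees with $\sigma_0$ on $U$, which generates $F$. This proves the claim. Since $\sigma U=U$, we also have $\sigma\Delta=\Delta$.

#### 3.2.5. Specialization

For $p\in\mathcal F$ put
$$T(p)=\big(\operatorname{tr}(u_a^*pu_b)(Z)\big)_{a,b}\in M_q(F).$$
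The matrices $T_i=T(g_i)$ and $T(X_j)$ are hermitian, with entries in $U$.

Let $\varphi_1,\dots,\varphi_q\in U^m$, not all zero, and write $\varphi_b=\Psi_b(Z)$ with $\Psi_b$ of degree at most $m$ in the traces spanning $U$. Then $p=\sum_bp_{\Psi_b}u_b$ lies in $\mathcal F_t$, and Lemma 3.5 gives
$$p(Z)=\omega\sum_b\varphi_bu_b(Z)\ne0,\qquad\operatorname{tr}(p^*g_ip)(Z)=\omega\tilde\omega\,T_i[\varphi].$$

By Proposition 3.7 and (3), the functional $\ell(\psi)=\ell_0(\omega\tilde\omega\psi)$ and the space $V=U^m$ satisfy the hypotheses of Lemma 2.4. Indeed,
$$mN=(\nu+2)qN^2>(\nu+3)q\kappa.$$
Let $z$ and $\rho$ be as in that lemma. As $(T_0)_{11}=s$, we have $\rho>0$. So $T_0(z)\succ0$ and $T_i(z)\succeq0$.

Let $\Lambda(p)$ be the matrix of left multiplication by $p(Z)$ on $Q$, in the basis $u_b(Z)$. Then $\Lambda$ is a homomorphism and $T(p)=T_0\Lambda(p)$. The matrices $\Lambda(X_j)=T_0^{-1}T(X_j)$ are regular at $z$, and hence so is every $\Lambda(p)$. Put
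$$A_j=T_0(z)^{-1/2}\,T(X_j)(z)\,T_0(z)^{-1/2}.$$
These matrices are hermitian, and for all $p\in\mathcal F$,
$$p(A)=T_0(z)^{1/2}\,\Lambda(p)(z)\,T_0(z)^{-1/2}=T_0(z)^{-1/2}\,T(p)(z)\,T_0(z)^{-1/2}.$$
Thus $g_i(A)\succeq0$, and $p(A)=0$ for $p\in K_k$. So $A$ is a zero of $K_k\supseteq K_{d+\delta}$.

We have $\Lambda(p)=\sum_b\Lambda(p)_{b1}\Lambda(u_b)$. Hence the $*$-algebra generated by $A$ is spanned by the $s^2$ matrices $u_b(A)$. Its irreducible constituents are therefore zeros of size at most $s\le\gamma$.

Finally let $S=\varnothing$. The real points near $z$ form an arc on which $T_0\succ0$, and the construction applies at each point $z'$ of this arc. Write $x=\operatorname{tr}p(Z)$ for some $p\in\mathcal F$. The tuple obtained at $z'$ satisfies $\operatorname{tr}p(A)=s\,x(z')$, and $x$ takes uncountably many values on the arc. So uncountably many inequivalent irreducible constituents occur. This completes the proof of Theorem 3.3. ∎

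### 3.3. Necessity of the hypotheses

The extension in Theorem 3.1 cannot be omitted. By [Ble12], there is a positive functional on ternary sextics whose kernel is a three-dimensional space of cubics without common projective zeros. Dehomogenize it so that it is nonzero at $1$, normalize it, and pull it back to $\mathbb R\langle X,Y\rangle_{\le6}$.

The cubics restrict to a space of dimension at least two on the line at infinity. So $\operatorname{rank}M_3=7$, $\operatorname{rank}M_2\ge5$ and $c\le2$. Let $f$ be the sum of the hermitian squares of a real basis of $K_3$. The functional is an optimizer of $(\mathrm P_3)$ with value $0$. No matrices attain this value, since they would commute and give a common zero of the cubics.

We finish with two examples on the threshold $c\le d$. The first uses a stable quadratic module, in the manner of [JP01, PS01].

**Example 3.8.** *With constraints, $c\le d$ cannot be replaced by $c\le d+1$, for any $d\ge2$ and any order $D$ of the extension.* Take $f=X_3^2$ and
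$$S=\big\{X_1,\ X_2,\ X_3-1-\tfrac12(X_1X_2+X_2X_1),\ -[X_1,X_2]^*[X_1,X_2]\big\}.$$
In an admissible tuple, the first two matrices commute and are positive semidefinite. So the third is $\succeq I$, and $f_*=1$.

In $\mathbb R[x,y]$ consider the cone of all sums
$$\sigma_0+x\sigma_1+y\sigma_2-(1+xy)\sigma_3,$$
where the $\sigma_i$ are sums of squares and each term has degree at most $2D$. The lexicographically leading exponents of the four terms are distinct modulo $2$, so they cannot cancel. Hence the cone is closed and does not contain $-1$. Separation gives a functional that is nonnegative on the cone and equals $1$ at $1$.

Compose it with $(X_1,X_2,X_3)\mapsto(x,y,0)$. The result $L$ is feasible of order $D$, with $L(f)=0$ and $h_d\le d+1$. Its restriction is an optimizer of $(\mathrm P_d)$, but $f^{(d)}=0<f_*$.

**Example 3.9.** *Without constraints, $c\le d$ cannot be replaced by $c\le2d$, for any $d\ge4$ and any order $D>d$ of the extension.* We use the relations of the fuzzy sphere [Mad92]. For $\mu>0$ put
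$$R_1=[X,[X,Y]]-Y,\qquad R_2=[Y,[Y,X]]-X,\qquad R_3=X^2+Y^2-[X,Y]^2-\mu,$$
and $f_\mu=R_1^2+R_2^2+R_3^2$. These relations say that $X$, $Y$, $-\mathrm i[X,Y]$ represent $\mathfrak{su}(2)$ with Casimir value $\mu$. They hold for the spin matrices $J_1,J_2$ of spin $j\in\frac12\mathbb N$ when $\mu=j(j+1)$.

Every element of $U(\mathfrak{sl}_2)$ is a polynomial in the Casimir element plus a sum of commutators. So $\operatorname{Tr}w(J_1,J_2)=P_w(j(j+1))$ for a polynomial $P_w$ independent of $j$. Define $L_\mu(w)=\operatorname{Re}P_w(\mu)$.

The linear feasibility conditions and the equation $L_\mu(f_\mu)=0$ are polynomial in $\mu$. They hold for infinitely many $\mu$, hence for all. The condition $M_D(L_\mu)\succeq0$ is semialgebraic and holds for arbitrarily large $\mu$, hence for all large $\mu$. Fix such a $\mu$ that is not of the form $j(j+1)$.

Then $L_\mu$ restricts to an optimizer of $(\mathrm P_d)$ with value $0$. Modulo the $R_i$ and terms of lower degree, $[X,Y]$ is central with square zero. So the polynomials $X^aY^b$ and $X^aY^b[X,Y]$ of degree $d$ span $H_d/H_{d-1}$, and $h_d\le2d$.

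Suppose that $(f_\mu)_*=0$. Fix $M$ and $\varepsilon>0$, and choose a pair $A$ with $\operatorname{Tr}f_\mu(A)<2^{-M-1}\varepsilon^2$. The spectral subspaces of the $R_i(A)$ for $[-\varepsilon,\varepsilon]$ intersect in a space of relative codimension less than $2^{-M-1}$. So there is a unit vector $\eta$ such that $p(A)\eta$ lies in this space whenever $\deg p\le M$. For such $p$,
$$\|R_i(A)p(A)\eta\|\le\varepsilon\|p(A)\eta\|,\qquad\|A_lp(A)\eta\|^2\le(\mu+\varepsilon)\|p(A)\eta\|^2 .$$
Let $M\to\infty$ and $\varepsilon\to0$. A limit point of these vector states gives, by the GNS construction, bounded self-adjoint operators satisfying $R_1=R_2=R_3=0$. They integrate to a unitary representation of $SU(2)$, which forces $\mu=j(j+1)$ for some $j$. This contradiction shows that $(f_\mu)_*>0=f_\mu^{(d)}$.

For $S=\varnothing$, we do not know where between $d$ and $2d$ the threshold lies.
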